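\documentclass{article}
\usepackage{hyperref}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{natbib}

\title{The Limits of $\sqrt n$ Theory for the Fast Gradient Sign Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\maketitle

\begin{abstract}
The Fast Gradient Sign Method (FGSM) replaces the worst-case perturbation of an input by one signed gradient step. Zuo (2018) proved that FGSM estimation in Generalized Linear Models is $\sqrt n$-consistent for perturbations of size $\lambda_n=O(n^{-1/2})$. This paper determines how far $\sqrt n$ theory extends. The FGSM loss typically has jumps in the parameter. When they are of order $\lambda^k$, I prove that the estimator fluctuates at the exact rate $n^{-1/2}\vee\lambda_n^{2k/3}n^{-1/3}$, and I derive its weak limits. The $\sqrt n$ rate is lost, under every centering, beyond $\lambda_n\asymp n^{-1/12}$ in Poisson regression, $n^{-1/8}$ in nondegenerate smooth networks of any depth, and $n^{-1/4}$ for a ReLU unit. In the first and last cases I also find the minimax rate. At a small fixed $\lambda$, \emph{no} estimator of the FGSM risk minimizer is uniformly $\sqrt n$-consistent, whereas training against the exact attack keeps the $\sqrt n$ rate. Finally, I classify the Generalized Linear Models without jumps. Besides linear and logistic regression there are only two other types.
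\end{abstract}

\section{Introduction}\label{sec:intro}

The Fast Gradient Sign Method (FGSM) of \citet{goodfellow} trains a model on inputs that have been moved by one signed gradient step. For a network with output $F_\beta(x)$ and a loss $\ell$, the FGSM loss and objective are
\begin{equation}\label{eq:fgsm}
\begin{aligned}
f_\lambda(\beta;x,y)&=\ell\big(F_\beta(x+\lambda\sign\nabla_x\ell(F_\beta(x),y)),\,y\big),\\
Q_n(\beta)&=-\sum_{i=1}^nf_{\lambda_n}(\beta;x_i,y_i).
\end{aligned}
\end{equation}
The step is a cheap substitute for the \textit{exact attack}, whose loss is
\begin{equation}\label{eq:exact}
f^*_\lambda(\beta;x,y)=\max_{\|\eta\|_\infty\le\lambda}\ell(F_\beta(x+\eta),y).
\end{equation}

\citet{zuo} studied maximizers of $Q_n$, and of a generalization indexed by penalty functions, in Generalized Linear Models (GLMs). That paper proves $\sqrt n$-consistency and finds weak limits for $\lambda_n=O(n^{-1/2})$. It works out linear and logistic regression, and suggests that the theory may also inform deep networks. A larger $\lambda_n$ pulls the estimator away from the true parameter, as adversarial training is meant to do. The question is then whether the estimator still concentrates at the $\sqrt n$ rate around its own target, the minimizer $\beta_\lambda$ of $Ef_\lambda$.

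Later asymptotic theory concerns the exact attack. \citet{xie} treat GLMs with polynomially decaying $\lambda_n$; for $\lambda_n\gg n^{-1/2}$ they identify the deterministic drift of order $\lambda_n$. \citet{xing} obtain $\sqrt n$ asymptotic normality and minimax rates for a fixed $\ell_2$ attack in linear regression. FGSM coincides with the exact attack in linear and logistic regression \citep{goodfellow,ribeiro}. In networks it does not, and \citet{tramer} observed that its objective can reward models on which the one-step attack is weak. I know of no earlier result showing that the two attacks have different statistical rates.

This paper shows that they do. Consider Poisson regression. When the fitted mean crosses the response $y$, the attack reverses direction, and the loss jumps by $2y(\sinh\delta-\delta)$, where $\delta=\lambda\|\beta\|_1$. The jump is of order $\lambda^3$, so a first-order expansion in $\lambda$ misses it. Summed over the sample, however, the jumps add a Brownian component to $Q_n$. Under the conditions of Section \ref{sec:examples}, the $\sqrt n$ rate is attained exactly in the following ranges of $\lambda_n$. The last column refers to uniform estimation over Lipschitz densities.

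\begin{center}
\begin{tabular}{lccc}
\hline
Model & Jump & By maximizing $Q_n$ & By some estimator\\
\hline
Poisson regression & $\lambda^3$ & $O(n^{-1/12})$ & $O(n^{-1/18})$\\
Smooth network & $\lambda^2$ & $O(n^{-1/8})$ & not treated\\
ReLU unit & $\lambda$ & $O(n^{-1/4})$ & $O(n^{-1/6})$\\
\hline
\end{tabular}
\end{center}

The methods come from the theory of discontinuous criteria. Cube-root limits go back to \citet{chernoff} and \citet{kim}, whose argument I adapt. \citet{seo} allow the criterion to depend on $n$, and \citet{song} study transitions between rates in misspecified change-point models. Kernel smoothing of a discontinuous criterion, and the optimality of the resulting nonparametric rate, are due to \citet{horowitz92,horowitz93} for the maximum score problem. The contribution here is to show that FGSM belongs to this class, and to find the sharp dependence on $\lambda$ and on the model.

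Section \ref{sec:setup} defines the \textit{jump order} of an FGSM problem. Section \ref{sec:asym} derives the exact rate (Theorem \ref{th:rate}) and the weak limits (Theorem \ref{th:limit}). Section \ref{sec:minimax} gives the minimax rate (Theorem \ref{th:minimax}), and Section \ref{sec:compare} compares it with the exact attack. Section \ref{sec:examples} computes the jump order of the three models and classifies the GLMs without jumps. Section \ref{sec:disc} discusses the scope of the results.

\section{FGSM Estimation with Jumps}\label{sec:theory}

\subsection{Model Set-up}\label{sec:setup}

Let $\mu$ be a measure on $\mathbb R$, not concentrated at one point, with $b(\theta)=\log\int\exp(\theta y)\mu(dy)$ finite for all $\theta$. Put $\ell(\theta,y)=b(\theta)-y\theta$. The data are i.i.d.\ copies of $(x,y)$. The input $x\in\mathbb R^d$ is bounded, and $y$ given $x$ has $\mu$-density $\exp(-\ell_0)$, where $\ell_0=\ell(F_{\beta_0}(x),y)$. The function $F$ is locally Lipschitz in $(\beta,x)$ and almost surely differentiable in $\beta\in\mathbb R^p$ at $\beta_0$. The score and the Fisher information are
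\[
\psi=\big(y-b'(F_{\beta_0}(x))\big)\nabla F_{\beta_0}(x),\qquad M=E\psi\psi^T.
\]
I assume that the smallest eigenvalue $m$ of $M$ is positive. Gradients without a subscript are taken in $\beta$.

The loss $f_\lambda$ is given by eqn.~(\ref{eq:fgsm}). For a GLM, where $F_\beta(x)=x^T\beta$, I also allow the Generalized FGSM loss of \citet{zuo},
\begin{equation}\label{eq:gen}
f_\lambda(\beta)=\ell\big(x^T\beta-\sign(e)\,\delta,\,y\big),\qquad e=y-b'(x^T\beta),\quad\delta=\lambda\|\beta\|_\gamma^\gamma,
\end{equation}
for any $\gamma>0$. Ordinary FGSM is the case $\gamma=1$.

The parameter ranges over a closed ball $B$ centered at $\beta_0$, and $0\le\lambda\le\bar\lambda$. Throughout, $B$ is sufficiently small and then $\bar\lambda>0$ is sufficiently small. Neither depends on $n$. Let $L_\lambda(\beta)=Ef_\lambda(\beta)$ and $\beta_\lambda=\arg\min_BL_\lambda$. An \textit{FGSM estimator} is any $\hat\beta_n\in B$ with
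\[
Q_n(\hat\beta_n)\ge\sup_BQ_n-o_p(1).
\]
Constants $c,C>0$ may change from line to line and do not depend on $n$ or $\lambda$. Write $A=C(1+|y|)\ge1$ for an envelope; it has exponential moments.

The problem has \textit{jump order} $k\ge1$ if $f_\lambda=f^{\rm c}_\lambda+\lambda^kj_\lambda+f^{\rm tie}_\lambda$ and the following conditions hold. The last term accounts for the convention $\sign(0)=0$.

\begin{enumerate}
\item[(C1)] $L_\lambda$ is differentiable, and $\nabla L_\lambda(\beta_0)\to0$ as $\lambda\to0$. The Lipschitz constant of $\nabla L_\lambda(\beta)-M\beta$ on $\{\|\beta-\beta_0\|\le\epsilon\}$ tends to $0$ as $(\lambda,\epsilon)\to0$.
\item[(C2)] $f^{\rm c}_\lambda$ is $A$-Lipschitz in $\beta$. Almost surely it is $C^1$ near $(\lambda,\beta)=(0,\beta_0)$, with $\nabla f^{\rm c}_0(\beta_0)=-\psi$.
\item[(C3)] $|j_\lambda|\le A$ and $|f^{\rm tie}_\lambda|\le\lambda A$. For each $\lambda$, $\beta$ and $\epsilon>0$ there is an event $N=N_\lambda(\beta,\epsilon)$ with $E[A^41_N]\le C\epsilon$. Outside $N$, $j_\lambda$ is $A$-Lipschitz and $f^{\rm tie}_\lambda=0$ on $\{\beta'\in B:\|\beta'-\beta\|\le\epsilon\}$.
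\item[(C4)] For every $u\in\mathbb R^p$, every $\lambda_*\in[0,\bar\lambda]$ and every interior point $\beta_*$ of $B$,
\[
r^{-1}E[j_\lambda(\beta+ru)-j_\lambda(\beta)]^2\to\Gamma_{\lambda_*,\beta_*}(u)\quad\text{as }(r,\lambda,\beta)\to(0+,\lambda_*,\beta_*).
\]
Moreover, $\Gamma_0:=\Gamma_{0,\beta_0}$ is not identically zero.
\end{enumerate}

Section \ref{sec:examples} verifies these conditions. Two consequences are used repeatedly.

First, by (C1), $L_\lambda$ is $m/2$-strongly convex on $B$ with a uniformly Lipschitz gradient. Hence $\|\beta_\lambda-\beta_0\|\le(2/m)\|\nabla L_\lambda(\beta_0)\|$. Thus $\beta_\lambda\to\beta_0$ as $\lambda\to0$, the point $\beta_\lambda$ stays away from $\partial B$, and $\nabla L_\lambda(\beta_\lambda)=0$.

Second, $\Gamma=\Gamma_{\lambda,\beta}$ satisfies $\Gamma(\alpha u)=|\alpha|\Gamma(u)$ and $\Gamma(u)\le C\|u\|$, and $\sqrt\Gamma$ is subadditive. Since the limit in (C4) is joint, $\Gamma_{\lambda,\beta}(u)$ is continuous in $(\lambda,\beta)$. Therefore $\Gamma\not\equiv0$ for all the parameters considered. Since limits of covariance kernels are covariance kernels, there is a continuous centered Gaussian field $G$ with
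\begin{equation}\label{eq:G}
G(0)=0,\qquad E[G(u)-G(v)]^2=\Gamma(u-v).
\end{equation}
Along a line in a direction $u$ with $\Gamma(u)>0$, its increments are those of a Brownian motion.

\subsection{Asymptotic Theory}\label{sec:asym}

Write $\mathbb P_n$ for the empirical measure and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. Let $N_{[\,]}$ denote $L^2(P)$ bracketing numbers. Expectations of suprema are outer expectations. I use four standard results.

\begin{enumerate}
\item[(T1)] For a class with envelope $\bar\phi$, $E\sup|\mathbb G_n\phi|\le C\int_0^{\|\bar\phi\|_{L^2}}\sqrt{1+\log N_{[\,]}(v)}\,dv$ \citep[Corollary 19.35]{vdv}.
\item[(T2)] Let $\xi_{n,u}$ be indexed by $u$ in a compact ball, with envelopes that are bounded in $L^2$ and satisfy the Lindeberg condition. Suppose that for all $\epsilon_n\downarrow0$, both $\sup_{\|u-v\|<\epsilon_n}E(\xi_{n,u}-\xi_{n,v})^2$ and the bracketing integral up to $\epsilon_n$ tend to $0$. If the covariances converge, then $\mathbb G_n\xi_{n,u}$ converges weakly, in the uniform norm, to a tight Gaussian process \citep[Theorem 19.28]{vdv}.
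\item[(T3)] A continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely has at most one maximizer \citep[Lemma 2.6]{kim}.
\item[(T4)] Suppose processes converge weakly, uniformly on compact sets, to a continuous process with a unique maximizer. Then any tight sequence of $o_p(1)$-approximate maximizers converges in law to that maximizer \citep[Theorem 3.2.2]{vw}.
\end{enumerate}

Here is the form of (T1) that is needed. Suppose that, for every $\beta\in B$ and $\epsilon>0$, the oscillation $\sup_{\|\beta'-\beta\|\le\epsilon}|\phi_{\beta'}-\phi_\beta|$ has $L^2$ norm at most $D\epsilon^\alpha$, where $\alpha\in\{1/2,1\}$. A ball of radius $\epsilon$ is covered by $(3/v)^p$ balls of radius $v\epsilon$, for $0<v\le1$. Each gives a bracket of size $2D(v\epsilon)^\alpha$. Hence
\begin{equation}\label{eq:max}
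E\sup_{\|\beta'-\beta\|\le\epsilon}|\mathbb G_n(\phi_{\beta'}-\phi_\beta)|\le CD\epsilon^\alpha .
\end{equation}

\begin{theorem}\label{th:rate}
(Exact Convergence Rate)

Suppose the problem has jump order $k$. For any sequence $\lambda_n\in[0,\bar\lambda]$, let
\[
r_n=n^{-1/2}\vee\lambda_n^{2k/3}n^{-1/3}.
\]
Then $\hat\beta_n-\beta_{\lambda_n}=O_p(r_n)$, and
\begin{equation}\label{eq:anti}
\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\sup_{\beta\in\mathbb R^p}P(\|\hat\beta_n-\beta\|\le\epsilon r_n)=0.
\end{equation}
In particular, there are nonrandom $\bar\beta_n$ with $\sqrt n(\hat\beta_n-\bar\beta_n)=O_p(1)$ if and only if $\lambda_n=O(n^{-1/(4k)})$.
\end{theorem}

\begin{proof}
Write $\beta_n=\beta_{\lambda_n}$ and drop the subscript $\lambda_n$ from functions.

\textit{Step 1: ties are negligible.} Cover $B$ by $O(n^p)$ balls of radius $1/n$ with centers in $B$. For each center $\beta$, the number of observations in $N(\beta,1/n)$ is binomial with bounded mean. Its exponential moment is therefore bounded, and the largest of these counts is $O_p(\log n)$. Also $\max_iA(y_i)=O_p(\log n)$. By (C3),
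\[
\sup_B|\mathbb P_nf^{\rm tie}|=O_p(\lambda_nn^{-1}\log^2n).
\]
This is $o_p(r_n^2)$, because
\[
r_n^2\ge(n^{-1})^{1-3/(4k)}(\lambda_n^{4k/3}n^{-2/3})^{3/(4k)}=\lambda_nn^{-1+1/(4k)}.
\]
For each fixed $\beta$, $f^{\rm tie}(\beta)=0$ almost surely. So I may replace $f$ by $f^{\rm c}+\lambda_n^kj$ without changing $L$, and $\hat\beta_n$ minimizes $\mathbb P_nf$ up to $o_p(r_n^2)$.

\textit{Step 2: the upper bound.} On a ball of radius $\epsilon$, the oscillation of $f^{\rm c}$ is at most $A\epsilon$. That of $j$ is at most $A\epsilon+2A1_N$, whose $L^2$ norm is at most $C\sqrt\epsilon$ for $\epsilon\le\operatorname{diam}B$. By eqn.~(\ref{eq:max}), for $\epsilon\ge r_n$,
\begin{equation}\label{eq:modulus}
E\sup_{\|\beta-\beta_n\|\le\epsilon}\big|(\mathbb P_nf-L)(\beta)-(\mathbb P_nf-L)(\beta_n)\big|\le C\frac{\epsilon+\lambda_n^k\sqrt\epsilon}{\sqrt n}\le Cr_n\epsilon .
\end{equation}
On the shell $2^{i-1}r_n<\|\beta-\beta_n\|\le2^ir_n$, strong convexity gives $L(\beta)-L(\beta_n)\ge c4^ir_n^2$. With probability tending to one, the optimization error is at most $r_n^2$. By Markov's inequality, for large $i$, the probability that this holds and $\hat\beta_n$ lies in the $i$th shell is at most $C2^{-i}$. Summing over $i$ shows that $\hat u_n=(\hat\beta_n-\beta_n)/r_n$ is tight.

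\textit{Step 3: limits of the local objective.} Put
\[
a_n=\frac1{\sqrt n\,r_n},\qquad a_n'=\frac{\lambda_n^k}{\sqrt n\,r_n^{3/2}},\qquad\Phi_n(u)=\frac{L(\beta_n+r_nu)-L(\beta_n)}{r_n^2}.
\]
Then $a_n\vee a'_n=1$. The $\Phi_n$ are uniformly strongly convex, with uniformly Lipschitz gradients that vanish at $0$. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence on which
\[
(\lambda_n,\beta_n,a_n,a_n')\to(\lambda_*,\beta_*,a,a'),\qquad\Phi_n\to\Phi\text{ locally uniformly}.
\]
The limit $\Phi$ is $C^1$ and strongly convex. If $a>0$, then $\lambda_*=0$ and $\beta_*=\beta_0$.

The local objective is $r_n^{-2}\mathbb P_n[f(\beta_n)-f(\beta_n+r_nu)]=\mathbb G_n\xi_{n,u}-\Phi_n(u)$, where
\[
\xi_{n,u}=a_n\frac{f^{\rm c}(\beta_n)-f^{\rm c}(\beta_n+r_nu)}{r_n}+a_n'\frac{j(\beta_n)-j(\beta_n+r_nu)}{\sqrt{r_n}}.
\]
Restrict to $\|u\|\le R$. The oscillation of $\xi_{n,u}$ on a ball of radius $\epsilon$ has $L^2$ norm at most $C\sqrt\epsilon$. This gives the continuity and entropy conditions of (T2). An envelope is $CA(1+r_n^{-1/2}1_{N(\beta_n,Rr_n)})$. Its second moment is bounded and its fourth moment is $O(r_n^{-1})=o(n)$, so the Lindeberg condition holds.

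By (C2) and dominated convergence, the first term of $\xi_{n,u}$ tends to $a\psi^Tu$ in $L^2$. This limit has mean zero. By (C3), the second term multiplied by $A$ has $L^1$ norm $O(\sqrt{r_n})$. Thus the means and the cross terms vanish in the limit, and (C4) gives
\[
E(\xi_{n,u}-\xi_{n,v})^2\to a^2(u-v)^TM(u-v)+a'^2\,\Gamma(u-v),\qquad\Gamma=\Gamma_{\lambda_*,\beta_*}.
\]
Since $\xi_{n,0}=0$, the covariances converge. By (T2), the local objective converges weakly, uniformly on compact sets, to
\begin{equation}\label{eq:D}
D(u)=aW^Tu+a'G(u)-\Phi(u).
\end{equation}
Here $W\sim N(0,M)$ is independent of the field $G$ in eqn.~(\ref{eq:G}).

\textit{Step 4: $D$ has a unique maximizer.} By scaling, $E\sup_{\|u\|\le R}|G(u)|=C\sqrt R$. The Borel--Cantelli lemma gives $G(u)=o(\|u\|)$ at infinity, so a maximizer exists. If $a'=0$, it is unique by strict concavity.

If $a'>0$, note that $\mathcal N=\{\Gamma=0\}$ is a linear subspace and that $G$ is constant on its cosets. Condition on $W$. The function $aW^Tu-\Phi(u)$ has a unique maximizer on each coset $v+\mathcal N$. Its maximum value is finite and concave in $v\in\mathcal N^\perp$, hence continuous. Add $a'G(v)$ and apply (T3) on $\mathcal N^\perp$ to obtain uniqueness.

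By (T4), $\hat u_n\overset d\to\arg\max D$ along the subsequence.

\textit{Step 5: the maximizer has no atoms.} Fix $v\in\mathbb R^p$. If $a'=0$, then $a=1$, and $v$ maximizes $D$ only on the null event $W=\nabla\Phi(v)$. If $a'>0$, choose $u$ with $\Gamma(u)>0$. Then $\alpha\mapsto G(v+\alpha u)-G(v)$ is a nondegenerate Brownian motion, so almost surely
\[
\limsup_{\alpha\downarrow0}\frac{G(v+\alpha u)-G(v)}\alpha=\infty .
\]
The other terms of $D$ are differentiable. Thus $v$ is almost surely not a maximizer.

If eqn.~(\ref{eq:anti}) failed, there would be a subsequence, points $v_n$ and numbers $\epsilon_n\to0$ with $P(\|\hat u_n-v_n\|\le\epsilon_n)\ge c$. By tightness the $v_n$ are bounded. Pass to a further subsequence on which $v_n\to v$ and Step 3 applies. The portmanteau theorem then gives an atom at $v$, a contradiction.

The last assertion follows from $\sqrt n\,r_n=1\vee(n^{1/4}\lambda_n^k)^{2/3}$.
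\end{proof}

The next theorem describes the transition. Let $G_0$ be the field in eqn.~(\ref{eq:G}) for $\Gamma_0$.

\begin{theorem}\label{th:limit}
(Weak Limit)

Suppose the problem has jump order $k$.
\begin{enumerate}
\item If $n^{1/4}\lambda_n^k\to\omega\in[0,\infty)$, then, with $W\sim N(0,M)$ independent of $G_0$,
\[
\sqrt n(\hat\beta_n-\beta_{\lambda_n})\overset d\to\arg\max_u\{W^Tu-\tfrac12u^TMu+\omega G_0(u)\}.
\]
For $\omega=0$ the limit is $N(0,M^{-1})$.
\item If $n^{1/4}\lambda_n^k\to\infty$ and $\lambda_n\to0$, then
\[
n^{1/3}\lambda_n^{-2k/3}(\hat\beta_n-\beta_{\lambda_n})\overset d\to\arg\max_u\{G_0(u)-\tfrac12u^TMu\}.
\]
\item If $\lambda_n=\lambda\in(0,\bar\lambda]$ and $L_\lambda$ is twice differentiable at $\beta_\lambda$, then the conclusion of part 2 holds with $\nabla^2L_\lambda(\beta_\lambda)$ and $\Gamma_{\lambda,\beta_\lambda}$ in place of $M$ and $\Gamma_0$.
\end{enumerate}
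\end{theorem}

\begin{proof}
Steps 3 and 4 above remain valid if $r_n$ is replaced by a sequence of the same order. In part 1 use $n^{-1/2}$, which gives $(a,a')=(1,\omega)$ in eqn.~(\ref{eq:D}). In parts 2 and 3, $(a,a')=(0,1)$. If $\lambda_n\to0$, then (C1) gives $\Phi(u)=u^TMu/2$. In part 3, $\Phi$ is given by Taylor's formula. In each case the limit does not depend on the subsequence.
\end{proof}

For $p=1$, the limit in part 2 is $(4\Gamma_0(1)/M^2)^{1/3}$ times a variable with Chernoff's distribution.

\subsection{Minimax Theory}\label{sec:minimax}

Theorem \ref{th:rate} leaves open whether another estimator could find $\beta_\lambda$ at the $\sqrt n$ rate. I settle this for a class of losses that includes the one-layer examples.

Write $x=(t,z)$ with $t\in\mathbb R$, and put $w=(z,y)$. Let $z$ have a compactly supported law $\pi$; it may include an intercept. Assume:
\begin{enumerate}
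\item[(D)] Given $z$, $t$ has a density $q_0(t|z)$ that vanishes for $|t|\ge T$ and is Lipschitz on $\mathbb R$, uniformly in $z$.
\end{enumerate}
The data then have density $g_0(t,w)=q_0(t|z)\exp(-\ell_0)$ with respect to $dt\,d\nu$, where $\nu=\pi\otimes\mu$. Let $\|\cdot\|_{(s)}$ be the $W^{s,\infty}$ norm in $t$, and let $H(y)=C\exp(C|y|)$. For a large $C$, $\|g_0(\cdot,w)\|_{(1)}\le H(y)$. Also $\int A^4H\,d\nu<\infty$.

The loss has a \textit{single switch of order} $k$ if there are functions $f^\pm(\lambda,\beta,t,w)$, $\tau(\lambda,\beta,w)$ and $\kappa(\lambda,\beta,w)$ with the following properties for $|t|\le T$.
\begin{enumerate}
\item[(S1)] $f_\lambda=f^+$ for $t>\tau$, and $f_\lambda=f^-$ for $t<\tau$.
\item[(S2)] At $t=\tau$, $f^+-f^-=\lambda^k\kappa$ and $|f_\lambda-f^-|\le\lambda A$.
\item[(S3)] The functions are $C^3$ in $(\lambda,\beta,t)$. Together with their derivatives up to order three, $f^\pm$ and $\kappa$ are bounded by $A$, and $\tau$ is bounded by $C$.
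\end{enumerate}

\begin{lemma}\label{lem:switch}
Assume (D) and (S1)--(S3). Then (C1)--(C3) hold, and the limit in (C4) is
\begin{equation}\label{eq:Gamma}
\Gamma_{\lambda,\beta}(u)=\int\kappa^2\,g_0(\tau,w)\,|\nabla\tau^Tu|\,d\nu .
\end{equation}
Moreover, let $g$ be any function that vanishes for $|t|\ge T$ and satisfies $\|g(\cdot,w)\|_{(1)}\le\epsilon H$. Put $L_{\lambda,g}=\iint f_\lambda g\,dt\,d\nu$. Then
\begin{equation}\label{eq:grad}
\begin{gathered}
\nabla L_{\lambda,g}=\Psi_g-\lambda^k\Lambda_g,\qquad\Lambda_g=\int\kappa\,g(\tau,w)\nabla\tau\,d\nu,\\
\Psi_g=\iint\big(1\{t<\tau\}\nabla f^-+1\{t>\tau\}\nabla f^+\big)g\,dt\,d\nu .
\end{gathered}
\end{equation}
Both $\Psi_g$ and $\Lambda_g$ are continuous in $(\lambda,\beta)$, bounded by $C\epsilon$, and $C\epsilon$-Lipschitz in $\beta$.
\end{lemma}

\begin{proof}
Split the $t$-integral at $\tau$. Leibniz's rule and (S2) give eqn.~(\ref{eq:grad}), with a multiple of $AH$ as dominating function. A second application gives the Jacobian of $\Psi_g$:
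\begin{multline*}
\iint\big(1\{t<\tau\}\nabla^2f^-+1\{t>\tau\}\nabla^2f^+\big)g\,dt\,d\nu\\
-\int(\nabla f^+-\nabla f^-)|_{t=\tau}\,\nabla\tau^Tg(\tau,w)\,d\nu .
\end{multline*}
It is continuous in $(\lambda,\beta)$ and bounded by $C\epsilon$. The claims for $\Lambda_g$ follow from (S3) and the Lipschitz bound on $g$.

Now take $g=g_0$. By dominated convergence,
\[
\begin{aligned}
L_0(\beta)-L_0(\beta_0)&=E[b(F_\beta)-b(F_{\beta_0})-b'(F_{\beta_0})(F_\beta-F_{\beta_0})]\\
&=\tfrac12(\beta-\beta_0)^TM(\beta-\beta_0)+o(\|\beta-\beta_0\|^2).
\end{aligned}
\]
So at $(0,\beta_0)$, $\Psi_{g_0}$ vanishes and has Jacobian $M$. This proves (C1).

For the decomposition, set
\[
j_\lambda=\kappa1\{t>\tau\},\qquad f^{\rm c}_\lambda=f^-1\{t\le\tau\}+(f^+-\lambda^k\kappa)1\{t>\tau\}.
\]
By (S2), $f_\lambda^{\rm c}$ is continuous in $\beta$. It is a continuous selection from two Lipschitz functions on a convex set, so it is Lipschitz. Almost surely $t\ne\tau(0,\beta_0,w)$. This gives (C2), after enlarging $A$. Condition (C3) holds with $N=\{|t-\tau|\le C\epsilon\}$.

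Finally, $j_\lambda(\beta+ru)-j_\lambda(\beta)$ equals $\pm\kappa+O(Ar)$ when $t$ lies between $\tau(\beta)$ and $\tau(\beta+ru)$, and is $O(Ar)$ otherwise. That interval has length $r|\nabla\tau^Tu|+O(r^2)$. Dominated convergence gives eqn.~(\ref{eq:Gamma}).
\end{proof}

The term $\Lambda_g$ involves the value of the density on a surface. This is the source of the lower bound.

Fix an integer $s\ge1$. Assume that $\|q_0(\cdot|z)\|_{(s)}\le C$, and that $\exp(-\ell_0)$ and $g_0$ have $\|\cdot\|_{(s)}$ norm at most $H$ on $[-T,T]$. For $s=1$ this is automatic. Let $\mathcal G_s$ consist of the probability densities $g$ that vanish for $|t|\ge T$ and satisfy
\[
\|(g-g_0)(\cdot,w)\|_{(s)}\le\epsilon_0H(y),
\]
where $\epsilon_0$ is a small constant. By Lemma \ref{lem:switch}, applied to $g-g_0$, the risks $L_{\lambda,g}$ are uniformly strongly convex and have uniformly Lipschitz gradients. Their minimizers $\beta_\lambda(g)$ are interior to $B$.

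The lower bound uses one more condition.
\begin{enumerate}
\item[(S4)] Some atom $y^*$ of $\mu$ makes a contribution to $\Gamma_0$ in eqn.~(\ref{eq:Gamma}) that is not identically zero. For every other $y$ in the support of $\mu$, either $\kappa\equiv0$ at $y$, or $|\tau(\lambda,\beta,z,y)-\tau(\lambda,\beta,z,y^*)|\ge c$ for all $\lambda,\beta,z$.
\end{enumerate}

\begin{theorem}\label{th:minimax}
(Minimax Rate)

Assume (D), (S1)--(S4) and the smoothness above. For $\lambda_n\in[0,\bar\lambda]$, let
\[
r_n^*=n^{-1/2}\vee\lambda_n^kn^{-s/(2s+1)}.
\]
\begin{enumerate}
\item For all large $n$, every estimator $\tilde\beta_n$ satisfies
\[
\sup_{g\in\mathcal G_s}P_g\big(\|\tilde\beta_n-\beta_{\lambda_n}(g)\|\ge cr_n^*\big)\ge\tfrac14 .
\]
When the second term of $r_n^*$ is the larger, this holds even if the law of $y$ given $x$ is known.
\item There is an estimator with $\tilde\beta_n-\beta_{\lambda_n}(g)=O_p(r_n^*)$ uniformly over $\mathcal G_s$.
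\end{enumerate}
In particular, a uniformly $\sqrt n$-consistent estimator exists if and only if $\lambda_n^k=O(n^{-1/(4s+2)})$.
\end{theorem}

\begin{proof}
Write $\lambda=\lambda_n$ and $h=n^{-1/(2s+1)}$.

\textit{Part 1.} It suffices to find $g_1\in\mathcal G_s$ with
\begin{equation}\label{eq:twopoint}
\chi^2(g_1,g_0)\le\frac1{2n},\qquad\|\nabla L_{\lambda,g_1}(\beta_\lambda(g_0))\|\ge cr_n^* .
\end{equation}
Indeed, $\nabla L_{\lambda,g_1}$ is Lipschitz and vanishes at $\beta_\lambda(g_1)$, so the two targets are at least $cr_n^*$ apart. The $n$-sample laws have $\chi^2$ divergence at most $\exp(1/2)-1<1$, hence total variation distance at most $1/2$. Le Cam's two-point argument then gives the claim. With $\Delta=g_1-g_0$, the gradient in eqn.~(\ref{eq:twopoint}) equals $\Psi_\Delta-\lambda^k\Lambda_\Delta$ at $\beta_\lambda(g_0)$.

Suppose first that $\lambda^kh^s\ge n^{-1/2}$, that is, $\lambda^k\ge\sqrt h$. By (S4) and uniform continuity, there are a unit vector $u$ and a set $Z$ with $\pi(Z)>0$ such that
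\[
\kappa\nabla\tau^Tu\ge c,\qquad q_0(\tau|z)\ge c
\]
at $(\lambda,\beta_\lambda(g_0),z,y^*)$, for all $z\in Z$ and $\lambda\le\bar\lambda$. Denote this value of $\tau$ by $\tau^*(z)$. Take a smooth $\varphi$ supported in $[-1,1]$, with $\varphi(0)=1$ and $\int\varphi=0$. Define
\[
q_1(t|z)=q_0(t|z)+c_1h^s\varphi\Big(\frac{t-\tau^*(z)}h\Big)1_Z(z),\qquad g_1=q_1\exp(-\ell_0).
\]
For large $n$, $q_0\ge c/2$ on the support of the bump. Thus $q_1$ is a conditional density supported in $[-T,T]$, and $\chi^2(g_1,g_0)\le Cc_1^2h^{2s+1}=Cc_1^2/n$. A small constant $c_1$ ensures both $g_1\in\mathcal G_s$ and the first inequality of eqn.~(\ref{eq:twopoint}). The law of $y$ given $x$ is unchanged.

The bump has height $O(h^s)$ and width $2h$, so $\|\Psi_\Delta\|\le Ch^{s+1}$. By (S4), for large $n$ only $y^*$ contributes to $\Lambda_\Delta$, and
\[
u^T\Lambda_\Delta=c_1h^s\mu\{y^*\}\int_Z\kappa\,\nabla\tau^Tu\,\exp\big(-\ell_0(\tau^*(z),z,y^*)\big)\,\pi(dz)\ge ch^s .
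\]
Since $h=o(\lambda^k)$, the second inequality of eqn.~(\ref{eq:twopoint}) follows.

Suppose instead that $r_n^*=n^{-1/2}$. The score is centered and nonzero. So there is a smooth $\zeta(x,y)$, bounded with bounded derivatives, such that $E\zeta=0$ and $E\zeta\psi\ne0$. Take $g_1=g_0(1+c_1\zeta/\sqrt n)$ with $c_1$ small. The first inequality of eqn.~(\ref{eq:twopoint}) is immediate. As $\lambda\to0$, the value of $\Psi_{g_0\zeta}-\lambda^k\Lambda_{g_0\zeta}$ at $\beta_\lambda(g_0)$ tends to $-E\zeta\psi$. This gives the second inequality.

\textit{Part 2.} Following \citet{horowitz92}, smooth the indicator. Let $K$ be a bounded kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,s-1$. Put $\bar K(v)=\int_{-\infty}^vK$, and let $\tilde\beta_n$ minimize $\mathbb P_n\tilde f$ over $B$, where
\[
\tilde f=f^{\rm c}_\lambda+\lambda^k\kappa\,\bar K\big((t-\tau)/h\big).
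\]
With $U(\tau,w)=\int_\tau^\infty g(t,w)\,dt$, Fubini's theorem gives
\[
E_g\tilde f-L_{\lambda,g}=\lambda^k\int\kappa\int K(v)\,[U(\tau+hv,w)-U(\tau,w)]\,dv\,d\nu .
\]
By Taylor's formula, the inner integral and its derivative in $\tau$ are $O(Hh^s)$. So this bias is $C\lambda^kh^s$-Lipschitz in $\beta$.

Consider the oscillation of $\kappa\bar K((t-\tau)/h)$ on a ball of radius $\epsilon$. If $\epsilon\le h$, it is at most $CA\epsilon(1+h^{-1}1\{|t-\tau|\le Ch\})$. If $\epsilon>h$, it is at most $CA(\epsilon+1\{|t-\tau|\le C\epsilon\})$. In both cases its $L^2$ norm is at most $C\epsilon h^{-1/2}$. By eqn.~(\ref{eq:max}), the left side of eqn.~(\ref{eq:modulus}), formed with $\mathbb P_n\tilde f-L_{\lambda,g}$ and centered at $\beta_\lambda(g)$, is at most
\[
C\epsilon\big(n^{-1/2}+\lambda^k(nh)^{-1/2}+\lambda^kh^s\big)\le Cr_n^*\epsilon .
\]
The shell argument in Step 2 of Theorem \ref{th:rate} completes the proof. All constants are uniform over $\mathcal G_s$.
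\end{proof}

Steps 1 and 2 of Theorem \ref{th:rate} are also uniform over $\mathcal G_1$, provided the optimization error is. So for fixed $\lambda$ and Lipschitz densities, the $n^{-1/3}$ rate of the FGSM estimator is minimax optimal. For $n^{-1/(4k)}\ll\lambda_n\ll1$, the smoothed estimator is strictly faster.

\subsection{Comparison with the Exact Attack}\label{sec:compare}

The loss of rate is caused by the one-step approximation. The following standard argument shows that the exact attack does not suffer it.

\begin{proposition}\label{pp:exact}
Let $F_\beta(x)$ be smooth in $(\beta,x)$. For every sequence $\lambda_n\in[0,\bar\lambda]$, any minimizer of $\mathbb P_nf^*_{\lambda_n}$ over $B$ is within $O_p(n^{-1/2})$ of the minimizer of $Ef^*_{\lambda_n}$. Under (D), this holds uniformly over $\mathcal G_s$.
\end{proposition}

\begin{proof}
Let $J$ be the Hessian of $\ell(F_\beta(x),y)$ at $\beta_0$, so that $EJ=M$. Each function under the maximum in eqn.~(\ref{eq:exact}) is $A$-Lipschitz on $B$. Its Hessian is at least $J-\epsilon AI$, where $\epsilon$ is small when $B$ and $\bar\lambda$ are small. Hence $f^*_\lambda$ is $A$-Lipschitz, and $f_\lambda^*(\beta)-\frac12\beta^T(J-\epsilon AI)\beta$ is convex. Taking expectations shows that the risk is strongly convex. This is uniform over $\mathcal G_s$, since $\|E_gJ-M\|\le C\epsilon_0$. Step 2 of Theorem \ref{th:rate} now applies with $j=0$ and $r_n=n^{-1/2}$.
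\end{proof}

At a fixed small $\lambda$, the excess risk under the exact attack is therefore $O_p(n^{-1})$: it is bounded by the centered empirical process on a ball of radius $O_p(n^{-1/2})$. The excess FGSM risk of $\hat\beta_n$ has exact order $n^{-2/3}$, since it is comparable to $\|\hat\beta_n-\beta_\lambda\|^2$.

The effect also differs from the sign bias found by \citet{zuo}. That bias is a signed average, which vanishes under sign-neutral sampling. The function $\Gamma$ integrates squared jumps, so balancing signs does not cancel it.

\section{Examples}\label{sec:examples}

In the first two examples, assume (D) and that no coordinate of $\beta_0$ is zero. The penalty is then smooth on $B$, so its kinks play no part in the lower bounds. After a reflection of $t$, $\beta_{01}>0$. Write $\beta=(\beta_1,\beta_{-1})$ and define
\[
t_\theta=\frac{\theta-z^T\beta_{0,-1}}{\beta_{01}},\qquad\rho(\theta,u)=\frac1{\beta_{01}}\int q_0(t_\theta|z)\,|(t_\theta,z)^Tu|\,\pi(dz).
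\]
This is the density of $x^T\beta_0$ at $\theta$, multiplied by $E(|x^Tu|\mid x^T\beta_0=\theta)$. It is continuous in $\theta$. Say that the design \textit{reaches} $\theta$ if $\rho(\theta,\cdot)\not\equiv0$. For $\theta\ne0$, this just means that the density of $x^T\beta_0$ is positive at $\theta$. The same is true for $\theta=0$ if $z\ne0$ almost surely.

\subsection{Generalized Linear Models}

Let $S$ be the support of $\mu$, and let $S^\circ$ consist of its points in the interior of its convex hull. Since $b$ is finite everywhere, $b'$ maps $\mathbb R$ increasingly onto that interior. Put $\theta_y=(b')^{-1}(y)$ for $y\in S^\circ$, and $\theta_y=\pm\infty$ at the upper and lower endpoints. Define
\[
k(\mu)=\min\{k\ge3\text{ odd}:\ b^{(k)}(\theta_y)\ne0\text{ for some }y\in S^\circ\},
\]
with $k(\mu)=\infty$ if there is no such $k$.

\begin{theorem}\label{th:glm}
Consider the Generalized FGSM loss in eqn.~(\ref{eq:gen}), and let $k=k(\mu)<\infty$. Suppose the design reaches $\theta_{y^*}$ for some $y^*\in S^\circ$ with $b^{(k)}(\theta_{y^*})\ne0$.
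\begin{enumerate}
\item The problem has jump order $k$, with
\[
\Gamma_0(u)=\Big(\frac{2\|\beta_0\|_\gamma^{k\gamma}}{k!}\Big)^2\int_{S^\circ}b^{(k)}(\theta_y)^2\exp(-\ell(\theta_y,y))\,\rho(\theta_y,u)\,\mu(dy).
\]
\item Theorems \ref{th:rate} and \ref{th:limit} also hold when $Q_n$ is maximized over all of $\mathbb R^p$.
\item If $y^*$ is isolated in $S$, then Theorem \ref{th:minimax} holds for every $s$ with $\sup_z\|q_0(\cdot|z)\|_{(s)}<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $\Theta$ strictly larger than the supremum of $|x^T\beta|$ over $|t|\le T$, $z\in\operatorname{supp}\pi$ and $\beta\in B$. Let $\bar\theta_y$ be $\theta_y$ truncated to $[-\Theta,\Theta]$. Then $\sign(e)=\sign(\bar\theta_y-x^T\beta)$, so (S1) holds with
\[
\tau=(\bar\theta_y-z^T\beta_{-1})/\beta_1,\qquad f^\pm=\ell(x^T\beta\pm\delta,y).
\]
If $t=\tau\in[-T,T]$, then $x^T\beta=\bar\theta_y=\theta_y$, and
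\[
f^+-f^-=b(\theta_y+\delta)-b(\theta_y-\delta)-2\delta b'(\theta_y).
\]
In the Taylor expansion of this expression, the even terms cancel and the odd terms of order less than $k$ vanish. Hence (S2) and (S3) hold with
\[
\kappa=\frac{\|\beta\|_\gamma^{k\gamma}}{(k-1)!}\int_{-1}^1(1-|v|)^{k-1}b^{(k)}(\bar\theta_y+v\delta)\,dv .
\]
Since $\nabla\tau=-(\tau,z)/\beta_1$, Lemma \ref{lem:switch} gives the formula for $\Gamma_0$. For some $u$, the integrand is positive at $y^*$. It is continuous, and $y^*$ lies in the support of $\mu$, so $\Gamma_0\not\equiv0$. This proves part 1.

For part 2, convexity of $\ell$ gives $f_\lambda\ge f_0$ on $\mathbb R^p$. The function $\mathbb P_nf_0$ is convex and converges to $L_0$ uniformly on $B$. With probability tending to one, it therefore exceeds $\mathbb P_nf_0(\beta_0)+c$ everywhere outside $B$. On the other hand, $\mathbb P_nf_\lambda(\beta_0)\le\mathbb P_nf_0(\beta_0)+\bar\lambda\,\mathbb P_nA$. For small $\bar\lambda$, approximate global maximizers thus lie in $B$ with probability tending to one.

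For part 3, an isolated $y^*$ is an atom, and all other $\bar\theta_y$ are bounded away from $\theta_{y^*}$. This is (S4). The required bounds on $\exp(-\ell_0)$ hold for every $s$.
\end{proof}

If $q_0$ is $C^1$ in $t$, then eqn.~(\ref{eq:grad}) shows that $L_\lambda$ is $C^2$. Part 3 of Theorem \ref{th:limit} then applies as well.

In Poisson regression, $b'''(\theta_y)=y$. The theorem holds with $k=3$ as soon as the design reaches $\log y$ for one positive integer $y$. In binomial regression with three trials, $\theta_2=\log2$ and $b'''(\theta_2)=-2/9$, so again $k=3$. The latter model has bounded $b''$, as \citet{zuo} assumes.

Every family with $k(\mu)<\infty$ has designs to which Theorem \ref{th:glm} applies. The next proposition lists the remaining families.

\begin{proposition}\label{pp:class}
The following are equivalent.
\begin{enumerate}
\item $k(\mu)=\infty$.
\item FGSM is exact: $\ell(\theta-\sign(y-b'(\theta))\delta,y)=\max_{|v|\le\delta}\ell(\theta+v,y)$ whenever $y\in S$, $\delta>0$ and $y\ne b'(\theta)$.
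\item After an affine change of $y$, one of the following holds:
\begin{enumerate}
\item $\mu$ is a multiple of a Gaussian law;
\item $S=\{0,1\}$;
\item $S=\{0,1,2\}$;
\item $S=\mathbb Z$ and $\log\mu\{y\}=-\alpha y^2+\alpha_1y+\alpha_2+\alpha_3(-1)^y$, with $\alpha>0$.
\end{enumerate}
\end{enumerate}
\end{proposition}

\begin{proof}
Since $b$ is analytic, statement 1 says that $\ell(\cdot,y)$ is symmetric about $\theta_y$ for every $y\in S^\circ$. This function is convex, and it is monotone when $y$ is an endpoint. So statement 1 implies statement 2. Conversely, let $\theta\to\theta_y$ from each side in statement 2. This gives $\ell(\theta_y+\delta,y)=\ell(\theta_y-\delta,y)$.

Let $P_\theta$ be the member of the family with parameter $\theta$. Under $P_{\theta_y}$, the cumulant generating function of $Y-y$ is $v\mapsto\ell(\theta_y+v,y)-\ell(\theta_y,y)$. Thus statement 1 holds if and only if $P_{\theta_y}$ is symmetric about $y$ for every $y\in S^\circ$.

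Assume this symmetry. If $S^\circ$ is empty, then (b) holds. If it has one point, then $S$ consists of three equally spaced points, which is (c). Otherwise $S$ is invariant under two distinct reflections, hence under a translation. Then $S=S^\circ$, and $S$ contains the two-sided arithmetic progression generated by any two of its points. If $S$ has arbitrarily close pairs, it is dense and closed, so $S=\mathbb R$. If not, consecutive gaps are equal by reflection, and $S$ is a lattice.

If $S=\mathbb R$, then $b'''\equiv0$, which is (a). If $S=\mathbb Z$, put $v(y)=\log\mu\{y\}$. Symmetry says that $v(y+i)-v(y-i)=-2i\theta_y$. The cases $i=1,2$ give
\[
v(y+2)-2v(y+1)+2v(y-1)-v(y-2)=0 .
\]
The characteristic polynomial is $(X-1)^3(X+1)$, so $v$ has the form in (d). Finiteness of $b$ forces $\alpha>0$.

Conversely, the symmetry is clear in (a) and vacuous in (b). In (c), any law on $\{0,1,2\}$ with mean $1$ is symmetric. In (d), $P_\theta$ is symmetric about the integer $y$ when $\theta=2\alpha y-\alpha_1$.
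\end{proof}

The two examples in \citet{zuo} are cases (a) and (b).

\subsection{A ReLU Unit}

Let $\mu$ be counting measure on $\{0,1\}$, so that $\ell$ is the logistic loss. Let $F_\beta(x)=\max(x^T\beta,0)$, with the input gradient taken to be zero at the kink.

\begin{theorem}\label{th:relu}
If the design reaches $0$, then the problem has jump order $1$, with $\Gamma_0(u)=\|\beta_0\|_1^2\,\rho(0,u)/8$. Moreover, Theorem \ref{th:minimax} holds with $s=1$.
\end{theorem}

\begin{proof}
Put $\theta=x^T\beta$ and $\delta=\lambda\|\beta\|_1$. If $\theta\le0$, the input is not moved and $f_\lambda=\log2$. If $\theta>0$, the loss is $\ell(\theta+\delta,0)$ for $y=0$ and $\ell(\max(\theta-\delta,0),1)$ for $y=1$. So (S1)--(S3) hold with $k=1$ and
\[
\begin{gathered}
f^-=\log2,\qquad f^+=\ell(\theta+(1-2y)\delta,y),\\
\tau=\frac{y\delta-z^T\beta_{-1}}{\beta_1},\qquad\kappa=(1-y)\|\beta\|_1\int_0^1b'(v\delta)\,dv .
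\end{gathered}
\]
At $(0,\beta_0)$ and $y=0$, $\kappa=\|\beta_0\|_1/2$ and $g_0(\tau,w)=q_0(\tau|z)/2$. Lemma \ref{lem:switch} gives the formula for $\Gamma_0$. Condition (S4) holds with $y^*=0$, because $\kappa\equiv0$ for $y=1$.
\end{proof}

The exact loss of this unit also has a single switch. It has the same $f^\pm$, with $\tau=((2y-1)\delta-z^T\beta_{-1})/\beta_1$ and $\kappa\equiv0$. By Lemma \ref{lem:switch} and Step 2 of Theorem \ref{th:rate}, the conclusion of Proposition \ref{pp:exact} holds here too.

\subsection{Smooth Networks}

Keep the logistic loss. Let $F_\beta(x)$ be smooth in $(\beta,x)$, for example a network of any depth with tanh or softplus activations. The parameter may be any set of weights for which $M$ is nonsingular. Put $\phi_i=\partial F_\beta/\partial x_i$.

\begin{theorem}\label{th:smooth}
Suppose that
\begin{enumerate}
\item $x$ has a compactly supported density $q\in C^2(\mathbb R^d)$;
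\item at every $x$ in the support of $q$, the vectors $\nabla_x\phi_i(\beta_0,x)$ for which $\phi_i(\beta_0,x)=0$ are linearly independent.
\end{enumerate}
Then (C1)--(C3) hold with $k=2$, $L_\lambda$ is $C^2$, and the limit in (C4) exists. With all functions evaluated at $\beta_0$,
\[
\Gamma_0(u)=4\sum_{i=1}^d\int_{\{\phi_i=0\}}b''(F)\Big(\sum_{l\ne i}\sign(\phi_l)\frac{\partial^2F}{\partial x_i\partial x_l}\Big)^2\frac{|\nabla\phi_i^Tu|}{\|\nabla_x\phi_i\|}\,q\,d\mathcal H^{d-1},
\]
where $\mathcal H^{d-1}$ is surface measure. Hence the problem has jump order $2$ unless this expression vanishes identically.
\end{theorem}

\begin{proof}
The residual $e=y-b'(F_\beta(x))$ has sign $2y-1$. For a fixed $\sigma\in\{-1,0,1\}^d$, Taylor's formula in $\lambda$ gives
\[
\ell\big(F_\beta(x-\lambda(2y-1)\sigma),y\big)=\ell(F_\beta(x),y)+\lambda|e|\,\sigma^T\phi+\lambda^2R_\sigma .
\]
The remainder $R_\sigma$ is smooth in $(\lambda,\beta,x)$, and
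\[
R_\sigma|_{\lambda=0}=\tfrac12\big[b''(F)(\sigma^T\phi)^2-e\,\sigma^T(\nabla_x^2F)\sigma\big].
\]
Set $f^{\rm c}_\lambda=\ell(F_\beta(x),y)+\lambda|e|\|\phi\|_1$, $j_\lambda=R_{\sign\phi}$ and $f^{\rm tie}_\lambda=0$.

Fix a point in the support of $q$, and let $I$ index the $\phi_i$ that vanish there at $\beta_0$. Complete $(\phi_i)_{i\in I}$ by some coordinates of $x$ to a map $x\mapsto\xi$ with invertible Jacobian. By the inverse function theorem, this is a chart near the point, for all $\beta$ near $\beta_0$. Its inverse is smooth in $(\beta,\xi)$. After shrinking the chart, the other $\phi_i$ have constant signs and are bounded away from zero. Cover the support by finitely many such charts, and take a smooth partition of unity in $x$.

In the coordinates $\xi$, the regions on which $\sign\phi$ is constant do not depend on $\beta$. So $L_\lambda(\beta)$ is a finite sum of integrals, over fixed regions, of functions that are $C^2$ in $(\lambda,\beta,\xi)$ and compactly supported in $\xi$. Hence $L$ is $C^2$ in $(\lambda,\beta)$. Since $\nabla L_0(\beta_0)=0$ and $\nabla^2L_0(\beta_0)=M$, (C1) follows.

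The charts also show, uniformly in $\beta$ and for $i\ne l$, that
\[
P(|\phi_i|\le\epsilon)\le C\epsilon,\qquad P(|\phi_i|\le\epsilon,\ |\phi_l|\le\epsilon)\le C\epsilon^2 .
\]
The first bound gives (C2), and gives (C3) with $N=\{\min_i|\phi_i|\le C\epsilon\}$.

For (C4), move $\beta$ to $\beta+ru$. Points where no sign changes contribute $O(r^2)$ to the second moment. By the second bound, so do points where two or more of the $\phi_i$ are $O(r)$. In a chart, the sign of $\phi_i$ changes on a slab adjacent to $\{\xi_i=0\}$, of width $r|\nabla\phi_i^Tu|+O(r^2)$. On this slab, the increment of $j_\lambda$ is, up to sign and an $O(r)$ error, the difference between $R_\sigma$ for $\sigma_i=1$ and for $\sigma_i=-1$.

Dominated convergence in the remaining coordinates shows that the limit in (C4) exists. Returning to the variable $x$ gives the surface measure $d\mathcal H^{d-1}/\|\nabla_x\phi_i\|$. At $\lambda=0$ and $\phi_i=0$, the difference of the remainders is $-2e\sum_{l\ne i}\sigma_l\,\partial^2F/\partial x_i\partial x_l$. Since $E(e^2|x)=b''(F)$ at $\beta_0$, the formula follows.
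\end{proof}

Assumption 2 is generic: by Sard's theorem, it holds after adding $v^Tx$ to the output, for almost every $v$. For $\Gamma_0\not\equiv0$, a single point suffices. At that point $q$ must be positive, exactly one $\phi_i$ must vanish, and both $\nabla\phi_i$ and the sum of mixed derivatives must be nonzero.

Two hidden units already meet these conditions. Here $b$ is the softplus function, so consider
\[
F_\beta(x)=\beta_1b(x_2+x_1)+\beta_2b(x_2-x_1),\qquad\beta_0=(2,1).
\]
The two features are linearly independent on every open set, so $M$ is nonsingular. Also $\phi_2>0$ and $\partial\phi_1/\partial x_1>0$, so assumption 2 holds. As $x_1$ increases, $\phi_1$ runs from $-1$ to $2$. It vanishes on the curve where $2b'(x_2+x_1)=b'(x_2-x_1)$; call this common value $v>0$. Using $b''=b'(1-b')$, on that curve
\[
\frac{\partial^2F}{\partial x_1\partial x_2}=v\Big(1-\frac v2\Big)-v(1-v)=\frac{v^2}2>0,\qquad\frac{\partial\phi_1}{\partial\beta_1}=\frac v2>0 .
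\]
Thus every compactly supported $C^2$ density that is positive somewhere on the curve gives jump order $2$. In this example only the last layer is trained, and exact adversarial training is a convex problem.

\section{Conclusions and Discussion}\label{sec:disc}

This paper has located the boundary of $\sqrt n$ theory for the FGSM objective. In Poisson regression, the recentered estimator is asymptotically normal for all $\lambda_n=o(n^{-1/12})$, well beyond the range treated by \citet{zuo}. Past that scale no centering restores the $\sqrt n$ rate. At a fixed small $\lambda$ no estimator restores it uniformly, for any finite smoothness of the input density. For the logistic loss, the linear model has no jumps, but two hidden units or one ReLU create them. The $\sqrt n$ behavior of linear and logistic regression therefore does not carry over to networks.

The scope of the results is limited in three ways. First, the dimension is fixed, the inputs are bounded, and $\lambda$ lies below a constant that depends on the model. Second, the one-layer examples have no zero coefficients, so the results do not address variable selection. Third, Theorems \ref{th:rate} and \ref{th:limit} concern maximizers of $Q_n$. Implementations that hold the sign fixed during backpropagation instead seek a zero of the empirical version of $\Psi_g$ in eqn.~(\ref{eq:grad}). They omit the boundary term $\lambda^k\Lambda_g$, and so have a different target whenever that term is nonzero at $\beta_\lambda$. Theorem \ref{th:minimax} applies to every procedure that does aim at the minimizer of the FGSM risk.

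The minimax rate for smooth multilayer networks, and the jump order of deep ReLU networks, remain open.

\begin{thebibliography}{99}

\bibitem[Chernoff(1964)]{chernoff}
H.~Chernoff. Estimation of the mode. \textit{Annals of the Institute of Statistical Mathematics}, 16:31--41, 1964.

\bibitem[Goodfellow et~al.(2015)]{goodfellow}
I.~Goodfellow, J.~Shlens and C.~Szegedy. Explaining and harnessing adversarial examples. In \textit{ICLR}, 2015.

\bibitem[Horowitz(1992)]{horowitz92}
J.~L. Horowitz. A smoothed maximum score estimator for the binary response model. \textit{Econometrica}, 60:505--531, 1992.

\bibitem[Horowitz(1993)]{horowitz93}
J.~L. Horowitz. Optimal rates of convergence of parameter estimators in the binary response model with weak distributional assumptions. \textit{Econometric Theory}, 9:1--18, 1993.

\bibitem[Kim and Pollard(1990)]{kim}
J.~Kim and D.~Pollard. Cube root asymptotics. \textit{Annals of Statistics}, 18:191--219, 1990.

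\bibitem[Ribeiro et~al.(2024)]{ribeiro}
A.~H. Ribeiro, T.~B. Sch\"on, D.~Zachariah and F.~Bach. Efficient optimization algorithms for linear adversarial training. arXiv:2410.12677, 2024.

\bibitem[Seo and Otsu(2018)]{seo}
M.~H. Seo and T.~Otsu. Local M-estimation with discontinuous criterion for dependent and limited observations. \textit{Annals of Statistics}, 46, 2018. arXiv:1610.02753.

\bibitem[Song et~al.(2016)]{song}
R.~Song, M.~Banerjee and M.~R. Kosorok. Asymptotics for change-point models under varying degrees of mis-specification. \textit{Annals of Statistics}, 44, 2016. arXiv:1409.0727.

\bibitem[Tram\`er et~al.(2018)]{tramer}
F.~Tram\`er, A.~Kurakin, N.~Papernot, I.~Goodfellow, D.~Boneh and P.~McDaniel. Ensemble adversarial training: attacks and defenses. In \textit{ICLR}, 2018. arXiv:1705.07204.

\bibitem[van~der Vaart(1998)]{vdv}
A.~W. van~der Vaart. \textit{Asymptotic Statistics}. Cambridge University Press, 1998.

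\bibitem[van~der Vaart and Wellner(1996)]{vw}
A.~W. van~der Vaart and J.~A. Wellner. \textit{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem[Xie and Huo(2024)]{xie}
Y.~Xie and X.~Huo. Asymptotic behavior of adversarial training estimator under $\ell_\infty$-perturbation. arXiv:2401.15262, 2024.

\bibitem[Xing et~al.(2020)]{xing}
Y.~Xing, R.~Zhang and G.~Cheng. Adversarially robust estimate and risk analysis in linear regression. arXiv:2012.10278, 2020.

\bibitem[Zuo(2018)]{zuo}
C.~Zuo. Regularization effect of fast gradient sign method and its generalization. arXiv:1810.11711, 2018.

\end{thebibliography}

\end{document}
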